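# The Memory Needed to Find Frequent Entities in Continuous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The items that make up a fraction $f$ of a discrete stream can be found by storing $O(1/f)$ items. Alet, Chitnis, Kaelbling and Lozano-Pérez extended this problem to dense balls in an arbitrary metric space and solved it by sampling, at the cost of a logarithmic factor. We determine how much of that cost is necessary. Suppose $O(1/f)$ outputs must locate every dense ball to within $c\ge3$ times its radius, with probability $1-\delta$, in a stream of length $n$. For every constant $c$, the optimal number of stored points is
$$\Theta\!\left(\frac1f\,\min\Big\{fn,\ \log\frac1{f\delta}\Big\}^{1/\lfloor (c-1)/2\rfloor}\right).$$
Sampling can therefore be beaten, but no constant $c$ recovers the discrete bound. The upper bound uses one pass and handles all radii at once. The lower bound holds for randomized algorithms with any constant number of passes, even when the radius is known.

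## 1 Introduction

A face that recurs in a video never produces the same embedding twice. It produces many embeddings in a small ball. Alet et al. [2018] therefore formulated the search for such entities as *heavy hitters in a metric space*: read a stream of points, and output a point near every ball that contains a fraction $f$ of them.

Their algorithm, Hop And Count (HAC), works with any metric and keeps $\Theta(f^{-1}\log\frac1{f\delta})$ random samples. Its outputs locate each dense ball to within 3 times its radius. Once they are reduced to a list of $O(1/f)$ entities, the factor becomes 7 for one radius and slightly more for a range of radii. The authors point out the logarithmic gap to the discrete algorithms, and leave open whether more elaborate methods improve on random sampling.

We settle both points. With $\lambda=\min\{fn,\ln\frac1{f\delta}\}$, the optimal memory for a list of $O(1/f)$ entities is as follows.

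| Radius factor | Stored points |
|---|---|
| $3\le c<5$ | $\Theta(\lambda/f)$ |
| $5\le c<7$ | $\Theta(\lambda^{1/2}/f)$ |
| $7\le c<9$ | $\Theta(\lambda^{1/3}/f)$ |
| $2L+1\le c<2L+3$ | $\Theta(\lambda^{1/L}/f)$ |

The table covers deterministic algorithms too, by taking $\delta=0$. It counts stored points and leaves other bookkeeping free. We also give an algorithm with one counter per stored point and a lower bound in bits. These show that the exponent stays the same when all memory is charged.

Section 2 describes the algorithm and states the guarantees. Section 3 applies them to fair clustering. The proofs of the theorems are in Appendix A.

### 1.1 Why continuous data costs more

A stored discrete item represents its copies perfectly. A stored point represents its neighbors only approximately: two discarded points can be close although their representatives are not. This error grows each time a summary is summarized again. Our algorithm summarizes $L$ times and loses one diameter of the entity each time.

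Our lower bound hides an entity among the points that the algorithm discards. The input cannot depend on the algorithm's coins, so it has to guess which points those will be. A guess rarely succeeds, but the stream has room for about $1/f$ independent guesses, and the algorithm must survive all of them.

### 1.2 Related work

Misra and Gries [1982] solve the discrete problem deterministically with $O(1/f)$ items. Offline, the metric problem is a form of the density nets of Chan et al. [2006] and the fair centers of Jung et al. [2019]. Zhang [2025] studies streams with near-duplicates in general metrics, but counts and samples distinct entities rather than finding frequent ones.

Apart from HAC, the closest work is by Narayanan [2018]. For constant $f$, he finds a dense ball deterministically with approximation $2C$ in time $O(n^{1+1/C})$, and gives a lower bound using the adversary of Chang [2016]. His recursion also loses an additive amount per level, but it rereads the data to test candidates. That lower bound and its relatives [Bateni et al., 2023; Costa and Farokhnejad, 2025] build the metric in response to the algorithm's queries. They do not apply to a randomized algorithm on a fixed input. To our knowledge, no $\omega(1/f)$ memory bound was known in that setting for large constant $c$.

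Our algorithm borrows several ideas. Its hierarchy of blocks is standard in streaming clustering [Guha et al., 2003]. The first thinning rule is Greedy Capture [Chen et al., 2019], restricted so that a point captures only later points. The second uses probability doubling, as in online set cover [Alon et al., 2003], and its guarantee resembles committee stability [Jiang et al., 2020]. The sampling lemma adapts the random approximation argument behind margin bounds [Schapire et al., 1998], with a prior as in McAllester [1999].

## 2 Problem setting

We identify stream elements with their positions $1,\dots,n$. Thus $x\le q$ means that $x$ arrives no later than $q$, and $d(x,q)$ is the distance between the two elements. The stream and the metric are fixed before the algorithm tosses its coins.

**Definition 2.1** [Alet et al., 2018]. A point $p$ of the metric space is *$(r,f)$-dense* if at least $fn$ positions are within distance $r$ of it. The least such $r$ is $r_f(p)$.

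**Definition 2.2.** A set $O$ of stream points is a *$(c,f)$-cover* if $d(p,O)\le c\,r_f(p)$ for every point $p$ of the space, whether or not $p$ occurs in the stream.

The metric is a black box. An algorithm can measure distances among the current point and the points it has stored. Its outputs must be among the points stored at the end. Its *memory* is the number of stored points.

In the theorems, $f\le1/4$, $0\le\delta\le1/4$, $n\ge1/f$, $L\ge1$ is an integer, and
$$\lambda=\min\{fn,\ \ln(1/(f\delta))\},$$
with $\lambda=fn$ when $\delta=0$.

### 2.1 Description of the algorithm

We call the algorithm *Count And Promote* (CAP). It arranges the stream in a tree of time intervals. Each node receives candidate points, tests them against the points that arrive after them, and promotes a few to its parent.

We describe it for a known length $n$ that is a power of two, and for any $0<f\le 1$. Appendix A.3 removes the need to know $n$. Let $\beta$ be a sufficiently large absolute constant.

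> **Algorithm** CAP$(n,f,\delta,L)$
>
> 1. Set $t=\max\{2,\min\{fn,\ln\frac1{f\delta}\}\}$ and $b=\lceil t^{1/L}\rceil$. Let $M$ be the largest power of two that is at most $\max\{1,t/(L^2b)\}$.
> 2. Cut the stream into $M$ equal *blocks*, the nodes of level 1. Group at most $b$ consecutive nodes at a time to form the next level, ending with a single root at level $L$.
> 3. Give the root the threshold $\tau_v=fn/32$. Give every other node $v$, containing $|v|$ positions, the threshold $\tau_v=f|v|/(32L)$.
> 4. If $fn\le\beta t$, let $X$ contain all positions and let $Z=\emptyset$. Otherwise form $X$ from $m=\lceil\beta t/(fM)\rceil$ uniform draws in each block, and form $Z$ from $\lceil1/f\rceil$ uniform draws in the whole stream. All draws are independent.
> 5. Each $x\in X$ enters its block as a candidate at time $x$. Each node applies a thinning rule. A promoted candidate enters the parent at its promotion time. A node releases its candidates when it ends.
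> 6. Output $Z$ and the candidates promoted by the root.

A thinning rule gives each promoted candidate a *promotion time* in the node, no earlier than its entry time. It must have the following property.

> **(T)** Let $x$ be a candidate of $v$. Let $A'\subseteq v$ consist of more than $\tau_v$ positions, all within distance $R$ of $x$ and none earlier than the entry time of $x$. Then some $q\in A'$ is within distance $R$ of a candidate that $v$ promotes with promotion time at most $q$.

**The greedy rule.** Record the distance from each arrival to every stored point. When $v$ ends, increase a radius $R$ from zero. Whenever a candidate $y$ has more than $\tau_v$ uncaptured positions $q\in v$ with $q\ge y$ and $d(y,q)\le R$, promote $y$ and mark those positions as captured at $v$.

Under this rule every entry and promotion time of $y$ is defined to be its own position. This backdating is possible because $y$ has been stored since its arrival, so all the required distances were recorded.

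### 2.2 One counter per candidate

The greedy rule stores few points but records many distances. The following *counter rule* records none.

Let $h=\lceil\log_2(4t)\rceil$ and $p_i=2^{i-h}$. Each node has stages $0,\dots,h$, and its candidates start in stage 0. When $q$ arrives, process the current nodes from the bottom up. In each node $v$, do the following for $i=0,\dots,h-1$ in order.

1. Each new entrant to stage $i$ tosses an independent coin. With probability $p_i$ it is promoted now and remains as a *guard* of this stage. Otherwise it waits with a counter set to zero.
2. Each waiting candidate that is strictly closer to $q$ than all guards of stage $i$ gains one vote.
3. Each candidate with more than $\tau_v/h$ votes leaves stage $i$ and enters stage $i+1$.

A candidate that enters stage $h$ is promoted at once. Neither rule needs a radius or a range of radii as input.

### 2.3 Guarantees

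**Theorem 2.1 (optimal memory).** *Fix $c\ge3$ and a sufficiently large constant $a$, and put $L=\lfloor(c-1)/2\rfloor$. The optimal memory for finding a $(c,f)$-cover of size at most $a/f$ with probability at least $1-\delta$ is $\Theta(\lambda^{1/L}/f)$. The same holds with any fixed number of passes.*

This follows from the next two theorems, whose hidden constants are absolute.

**Theorem 2.2 (upper bound).** *CAP can be run in one pass without knowing $n$. At any given time $n$, with probability at least $1-\delta$, its output $O$ satisfies:*

> $(\star)$ *For every set $A$ of at least $fn$ positions, there are $y\in O$ and $q\in A$ with $y\le q$ and $d(y,q)\le L\operatorname{diam}(A)$.*

*(a) With the greedy rule it always stores $O(L^2\lambda^{1/L}/f)$ points and outputs $O(1/f)$ points. It is deterministic when $\delta=0$.*

*(b) With the counter rule its whole state at each time consists, in expectation, of $O(L^2\lambda^{1/L}\log^2(2\lambda)/f)$ points and $O(\log n)$-bit words. Its expected output size is $O(L\log^2(2\lambda)/f)$.*

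Apply $(\star)$ to the positions within $r_f(p)$ of $p$. Their diameter is at most $2r_f(p)$, so $O$ is a $(2L+1,f)$-cover.

**Theorem 2.3 (lower bound).** *Suppose a randomized $P$-pass algorithm has the following properties on every metric and every stream of length $n$:*

- *At each time it stores at most $S$ points in expectation.*
- *It outputs at most $a/f$ points in expectation, where $a\ge1$.*
- *With probability at least $1-\delta$, every $(1,f)$-dense point is at distance less than $2L+3$ from an output.*

*Then*
$$PS=\Omega\!\left(\frac{(\lambda/a)^{1/L}}{Lf}\right).$$

Encoding the points differently does not avoid this bound.

**Theorem 2.4 (lower bound in bits).** *Let the metric be an oracle on $\{0,1\}^w$. Allow the algorithm to keep an arbitrary state between arrivals, of expected length at most $W$ bits at each time, and to compute its output from the final state. Allow arbitrary strings in its queries and output, at most $Q$ in total, and suppose $w\ge8\log_2(nQ)$. If a $P$-pass algorithm has the last two properties in Theorem 2.3, then*
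$$PW=\Omega\!\left(w\,\frac{(\lambda/a)^{1/L}}{Lf}\right).$$

For fixed $L$, and $w$ at least a suitable multiple of $\log n$, the counter rule is therefore optimal in total bits up to a power of $\log(2\lambda)$. For constant $\delta$, this is at most a power of $\log\log(1/f)$.

### 2.4 Noise and time scaling

HAC also certifies that its outputs lie in dense regions. The condition $y\le q$ in $(\star)$ lets CAP give a similar certificate.

**Corollary 2.5.** *Given $r$ and $0<\epsilon<1$, memory $O\big(\frac{L^2}{\epsilon f}\ln^{1/L}\frac1{\epsilon f\delta}\big)$ suffices for the following. Every output is $((2L+2)r,(1-\epsilon)f)$-dense. With probability at least $1-\delta$, every $(r,f)$-dense point has an output within $(2L+1)r$.*

**Proof.** Run CAP with frequency $\epsilon f$. Each stored point counts the arrivals within $(2L+2)r$ of it, starting with itself. Keep the outputs whose count is at least $(1-\epsilon)fn$.

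For an $(r,f)$-dense point $p$, apply $(\star)$ to the first $\lceil\epsilon fn\rceil$ positions within $r$ of $p$. The resulting $y$ is within $(2L+1)r$ of $p$. It counts every position of that ball from $q$ onward, and there are at least $(1-\epsilon)fn$ of them. $\square$

The bound on stored points also extends to exponentially decaying weights when $\delta>0$. Rescale the weights so that the oldest is 1, and treat a point of weight $z$ as $\lceil z\rceil$ copies. A ball with a fraction $f$ of the weight has at least a fraction $f/2$ of the copies. Running CAP with frequency $f/2$ stores $O(L^2f^{-1}\ln^{1/L}\frac1{f\delta})$ points, however many copies there are.

### 2.5 The number of outputs

No short list achieves a factor below 3. Take $n$ points at mutual distance 2. For every set of $\lceil fn\rceil$ of them, add a point of the space joined to its members by edges of length 1, and use shortest-path distances. A cover with $c<3$ must meet every such set, so it has more than $n-\lceil fn\rceil$ points.

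Allowing long lists does not restore the discrete bound either. Taking $P=1$ and $a=\max\{1,fS\}$ in Theorem 2.3 gives $S=\Omega(\lambda^{1/(L+1)}/(Lf))$ with no restriction on the output size.

## 3 Fair clustering

Put $f=1/k$. A set $O$ of centers is *$\alpha$-fair* if every data point $q$ has $d(q,O)\le\alpha r_f(q)$ [Jung et al., 2019]. It is *$\alpha$-proportional* if, for every possible center $y$, every group of at least $n/k$ data points has a member $q$ with $d(q,O)\le\alpha\, d(q,y)$ [Chen et al., 2019]. We take the possible centers to be the data points.

**Corollary 3.1.** *Fix $\alpha\ge4$ and let $n\ge k\ln k$. For either notion, finding $O(k)$ centers with probability $3/4$ in a constant number of passes has optimal memory $k(\log k)^{\Theta(1/\alpha)}$. In particular, $\Omega(k(\log k)^{1/\lfloor\alpha\rfloor})$ points are necessary.*

**Proof.** A $(2L+1,f)$-cover is $(2L+1)$-fair. It is also $(2L+2)$-proportional, as in Lemma 1 of Chen et al.: the group member $q$ farthest from $y$ has $d(q,y)\ge r_f(y)$, and $d(q,O)\le d(q,y)+(2L+1)r_f(y)$. Theorem 2.2 gives the upper bound.

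Conversely, under either notion, the unit ball around a $(1,f)$-dense point $p$ contains a data point within $2\alpha$ of $O$. Hence $d(p,O)\le2\alpha+1<2\lfloor\alpha\rfloor+3$, and Theorem 2.3 applies. $\square$

## 4 Conclusion

Heavy hitters in an arbitrary metric need asymptotically more memory than discrete heavy hitters, for every constant radius factor. The extra cost is exactly a root of the logarithm that sampling pays, and each increase of the factor by two raises the order of that root by one.

The lower bounds concern black-box metrics, the setting for which HAC was designed. They do not cover algorithms that exploit Euclidean geometry. We also leave open whether the powers of $\log\lambda$ in the counter rule can be removed.

## References

- F. Alet, R. Chitnis, L. P. Kaelbling, T. Lozano-Pérez. Finding frequent entities in continuous data. IJCAI, 2018. arXiv:1805.02874.
- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. STOC, 2003.
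- M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, A. Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. SODA, 2023.
- T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. ESA, 2006.
- C.-L. Chang. Metric 1-median selection: query complexity vs. approximation ratio. COCOON, 2016.
- X. Chen, B. Fain, L. Lyu, K. Munagala. Proportionally fair clustering. ICML, 2019. arXiv:1905.03674.
- M. Costa, E. Farokhnejad. Deterministic $k$-median clustering in near-optimal time. arXiv:2504.15115, 2025.
- S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. IEEE TKDE, 2003.
- Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC, 2020.
- C. Jung, S. Kannan, N. Lutz. A center in your neighborhood: fairness in facility location. arXiv:1908.09041, 2019.
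- D. McAllester. Some PAC-Bayesian theorems. Machine Learning, 1999.
- J. Misra, D. Gries. Finding repeated elements. Science of Computer Programming, 1982.
- M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
- S. Narayanan. Deterministic $O(1)$-approximation algorithms to 1-center clustering with outliers. APPROX, 2018. arXiv:1806.07356.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Annals of Statistics, 1998.
- Q. Zhang. Robust statistical analysis on streaming data with near-duplicates in general metric spaces. PODS, 2025.

## A Appendix: proofs

We first analyze the thinning rules and the sample, then combine them to prove the upper bound. The lower bounds come last.

The parameters of CAP satisfy
$$M\le\min\{n,\ t,\ b^{L-1}\},\qquad M\ge\frac{t}{2L^2b},\qquad M\ln^2t\le t.\tag{1}$$
For the last inequality, use $e^y\ge y^2$ for $y\ge0$, which gives $L^2t^{1/L}\ge\ln^2t$ and $t\ge\ln^2t$. By (1), the tree exists. In either case of step 4, each block has at most $2\beta t/(fM)=O(L^2b/f)$ candidates.

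### A.1 The thinning rules

**Lemma A.1.** *The greedy rule satisfies (T) and promotes at most $|v|/\tau_v$ candidates at $v$.*

**Proof.** Each promotion captures more than $\tau_v$ new positions, which bounds their number.

Take $x,A',R$ as in (T). Once the sweep has finished with radius $R$, some $q\in A'$ is captured, since otherwise $x$ could still capture $A'$. The candidate $y$ that captured $q$ has $y\le q$ and $d(y,q)\le R$. $\square$

**Lemma A.2.** *The counter rule always satisfies (T). Each node promotes $O(Lh^2/f)$ candidates in expectation.*

**Proof.** Suppose (T) fails for $x,A',R$, and let $q\in A'$. Every candidate promoted by the end of step $q$ is farther than $R$ from $q$. So $x$ is not yet promoted and is strictly closer to $q$ than every guard. It therefore ends step $q$ in a stage where it has just received a vote, with its counter at most $\tau_v/h$. Each of the $h$ stages can account in this way for at most $\tau_v/h$ positions of $A'$. Thus $|A'|\le\tau_v$, a contradiction.

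For the size bound, fix a stage $i<h$. Condition on $X$ and on the coins of all lower levels and earlier stages. This fixes the entrants to stage $i$ and their entry times, and leaves their stage-$i$ coins independent.

For a position $q$, order the entrants so far by their distance to $q$, breaking ties by position. Only entrants before the first guard in this order can gain a vote. Their expected number is at most $1/p_i$.

Stage $i$ thus receives at most $|v|/p_i$ votes in expectation, and at most $h|v|/(p_i\tau_v)$ candidates leave it in expectation. Each is promoted on entering the next stage with probability $p_{i+1}=2p_i$. Summing over the stages gives
$$\mathbb E[\text{promotions at }v]\le p_0\,\mathbb E[\text{candidates of }v]+\frac{2h^2|v|}{\tau_v}.$$
The last term is at most $64Lh^2/f$. Since $p_0\le1/(4t)$, the first term is $O(1/f)$ for a block. At higher levels $bp_0\le1/2$, so the first term is at most half the largest expectation among the children. Induction on the level finishes the proof. $\square$

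### A.2 One sample for all dense sets

**Intuition.** A small sample cannot hit every dense set, since the unsampled points may themselves form one. Alet et al. handle this by passing to a packing of dense balls, which adds 2 to the radius factor. An exact bound cannot afford that loss.

We show instead that a sampled point can stand in for a member of the set. Each dense set is approximated by a few random members, which we call a witness. The sample $Z$ handles sets with a large neighborhood. For the other sets the witness lies in a small neighborhood, so there are effectively few witnesses to consider.

Write $N=fn$ and $\sigma=N/(32M)$. Let $D(x,q)=d(x,q)$ if $x\le q$, and $D(x,q)=\infty$ otherwise.

**Lemma A.3.** *Suppose $N>\beta t$. With probability at least $1-\delta$, for every set $A$ of at least $N/2$ positions and every finite $\Delta\ge\operatorname{diam}(A)$, one of the following holds:*

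1. *$D(z,q)\le\Delta$ for some $z\in Z$ and $q\in A$.*
2. *Some $x\in X$ has $D(x,q)\le\Delta$ for more than $\sigma$ positions $q\in A$ in its own block.*

**Proof.** Since $N>t$, the definition of $t$ gives $e^{-t}\le f\delta$. For a fixed set $K$ of positions,
$$\Pr[X\cap K=\emptyset]\le e^{-\beta t|K|/N},\qquad \mathbb E[\text{draws of }X\text{ in }K]\le 2\beta t|K|/N.\tag{2}$$

*First step: few positions are crowded.* Define
$$C(q)=\{x: D(x,q)<\min_{z\in Z}D(z,q)\}.$$
Call $q$ *crowded* if $|C(q)|>8tN$ or $|X\cap C(q)|>96\beta t^2$.

Order the positions by $D(\cdot,q)$, breaking ties by position. The set $C(q)$ is an initial segment of this order and misses $Z$. If $|C(q)|>8tN$, then $Z$ misses the first $\lfloor8tN\rfloor+1$ positions, which has probability at most $e^{-8t}$.

Given any $Z$ with $|C(q)|\le8tN$, the expected number of draws of $X$ in $C(q)$ is at most $16\beta t^2$. A sum $Y$ of independent indicators satisfies $\Pr[Y\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb EY$ [Mitzenmacher and Upfal, 2005, Theorem 4.4]. Hence $q$ is crowded with probability at most $2e^{-8t}$.

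By Markov's inequality, except with probability $16e^{-8t}/f\le\delta/2$,
$$\text{fewer than }N/8\text{ positions are crowded.}\tag{3}$$

*Second step: few witnesses are missed.* Let $u=\lceil\log_2(192\beta t^2)\rceil$. A *witness* $\omega$ consists of a position $q_0$ and, for each block $I$, a tuple $T_I$ of either $0$ or $u$ positions. The *score* of $x\in I$ is $\infty$ if $T_I$ is empty. Otherwise it is
$$\max\{D(x,q): q=q_0\text{ or }q\in T_I\}.$$
Let $K(\omega)$ be the $\lceil N/32\rceil$ positions of lowest score, with ties broken by position. Call $\omega$ *missed* if $X\cap K(\omega)=\emptyset$.

Define a distribution $\pi$ on witnesses. Choose $q_0$ uniformly. Independently for each block, leave $T_I$ empty with probability $1/2$, and otherwise fill it with independent uniform draws from $C(q_0)$. If $C(q_0)$ is empty, leave all tuples empty.

This distribution depends on $Z$ but not on $X$. By (2) and Markov's inequality, except with probability $\delta/2$,
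$$\pi(\text{missed})\le(2/\delta)\,e^{-\beta t/32}.\tag{4}$$

*Third step: a counterexample gives many missed witnesses.* Fix $X,Z$ satisfying (3) and (4), and suppose $A,\Delta$ violate both alternatives. Let $A^-$ be the first $\lfloor|A|/2\rfloor$ positions of $A$, and let $A^+$ be the rest. At least $N/8$ positions of $A^+$ are uncrowded.

Call a block $I$ *active* if $|A^-\cap I|\ge4\sigma$. For an active block, split $A^-\cap I$ into its first half $E_I$, rounded down, and the remainder $H_I$. Then $|H_I|\ge2\sigma$. Inactive blocks contain at most $4\sigma M=N/8$ positions of $A^-$, so
$$\sum_{I\text{ active}}|E_I|\ge\tfrac12\left(N/4-1-N/8-M\right)\ge N/32.$$
Here we used $1+M\le2t$ and $\beta\ge32$.

Define a second distribution $\nu$. Choose $q_0$ uniformly among the uncrowded positions of $A^+$. Fill $T_I$ with independent uniform draws from $H_I$ when $I$ is active, and leave it empty otherwise. Every position in every $E_I$ has score at most $\Delta$. Hence so does every position in $K(\omega)$.

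Because alternative 1 fails, every $x$ with $D(x,q_0)\le\Delta$ belongs to $C(q_0)$. In particular, $C(q_0)$ contains $A^-$ and every position of score at most $\Delta$.

Condition on $q_0$. There are at most $96\beta t^2$ positions in $X\cap C(q_0)$. Those in inactive blocks have infinite score. Because alternative 2 fails, one in an active block $I$ has $D(x,q)\le\Delta$ for at most half of the $q\in H_I$. Its score is therefore at most $\Delta$ with probability at most $2^{-u}$. A union bound gives
$$\nu(\text{missed})\ge1/2.$$

*Comparing the distributions.* On the support of $\nu$ we have $H_I\subseteq C(q_0)$ and $|C(q_0)|\le8tN$. Thus
$$\frac{\nu(\omega)}{\pi(\omega)}\le\frac8f\,2^M\left(\frac{8tN}{2\sigma}\right)^{uM}\le\frac8f\,2^M(128t^2)^{uM}\le\frac8f\,e^{\kappa t\ln\beta}.$$
Here $\kappa$ is an absolute constant independent of $\beta$. The last inequality uses $u=O(\ln\beta\cdot\ln t)$ and $M\ln^2t\le t$.

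It follows that $\pi(\text{missed})\ge(f/16)e^{-\kappa t\ln\beta}$. Choose $\beta$ so that $\beta/32-\kappa\ln\beta\ge3$. Then (4) gives $f\delta\le32e^{-3t}<e^{-t}$, a contradiction. $\square$

### A.3 Proof of Theorem 2.2

**Known length.** Fix a set $A$ of at least $fn$ positions, with diameter $\Delta$. Put $A_L=A$. Obtain $A_{j-1}$ from $A_j$ by deleting its last $\lfloor\tau_v\rfloor$ positions in each level-$j$ node $v$, or all of them if there are fewer. The thresholds sum to at most $fn/16$, so $|A_1|\ge|A_0|\ge15fn/16$.

Say that level $j\ge1$ is *reached* if some level-$j$ node $v$ has a position $q\in A_j\cap v$ and a promoted candidate $y$ such that
$$\text{the promotion time of }y\text{ is at most }q,\qquad d(y,q)\le j\Delta.$$
Say that level 0 is reached if there is a position $y=q\in X\cap A_0$.

If level $j-1$ is reached, then so is level $j$. Indeed, let $v$ be the level-$j$ node containing $q$. The point $y$ is a candidate of $v$ with entry time at most $q$. Since $q$ survived the deletion, $A_j\cap v$ has more than $\tau_v$ positions from $q$ onward. All are within $(j-1)\Delta+\Delta$ of $y$, so (T) applies.

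Reaching level $L$ gives $(\star)$ for $A$. If $X$ contains all positions, level 0 is reached. Otherwise apply Lemma A.3 to $A_1$ and $\Delta$. Its first alternative gives $(\star)$ directly, because $Z$ is output. Its second alternative and (T) show that level 1 is reached, because blocks have thresholds at most $\sigma$. The lemma holds for all sets at once, so $(\star)$ holds with probability at least $1-\delta$.

At any time we hold $Z$, the candidates of one block, and at most $b$ promoted lists at each higher level. By Lemma A.1, the greedy rule stores $O(L^2b/f)$ points and outputs at most $32/f+\lceil1/f\rceil$. By Lemma A.2, the counter rule uses $O(L^2bh^2/f)$ points and words and outputs $O(Lh^2/f)$ points, both in expectation. When $\delta=0$ we have $fn\le t$, so no sampling occurs.

A run can be queried before it ends. Complete a copy of it by repeating the latest point, and discard outputs at the added positions. Since $y\le q$ in $(\star)$, the guarantee remains true for sets of real positions. Under the counter rule no completion is needed, because the relevant promotions have already happened.

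**Unknown length.** Let epoch $i\ge0$ consist of positions $2^i,\dots,2^{i+1}-1$. Put
$$f_j=2^{j/2}f/4,\qquad\delta_j=2^{-j/2}\delta/4.$$
During epoch $i$, run CAP$(2^i,f_j,\delta_j,L)$ for every $j\ge0$ with $f_j\le1$. Keep the output of run $j$ for $j$ further epochs. At a time $n$ in epoch $i$, return the union over $j$ of the outputs of run $j$ from epoch $i-j$.

We have $\sum_j\delta_j\le\delta$ and $\sum_jf_j2^{i-j}<f2^i\le fn$. So a set of at least $fn$ positions has at least $f_j2^{i-j}$ positions in some epoch $i-j$. This forces $f_j\le1$, so the corresponding run exists and supplies $(\star)$.

Let $t_j$ be the value of $t$ in run $j$. Up to time $n$ we have $t_j=O(2^{j/2}\lambda)$, so its value of $h$ is $O((j+1)\log(2\lambda))$. Since $\sum_j(j+1)^3/f_j=O(1/f)$, the retained and returned outputs obey the claimed bounds. For $L\ge2$, the memory bounds of the active runs sum as claimed, because $\sum_j(j+1)^2\,2^{j/(2L)-j/2}=O(1)$.

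For $L=1$, buffer the stream while $fn\le\ln\frac1{f\delta}$. This takes $\lambda/f$ points. Answer queries by the greedy rule on the buffer, with all positions as candidates and threshold $fn/2$, recomputing distances as needed. Property (T), applied to the first position of $A$, gives $(\star)$. When this period ends, feed the buffer to the algorithm above. From then on $t_j=O(\lambda)$, and the sums again converge. $\square$

### A.4 Proof of Theorem 2.3

**Intuition.** The input interleaves many far-apart tree metrics, and the argument has three steps.

1. With little memory, most leaves are compared only with leaves that arrive nearby or with a few long-lived leaves.
2. Half the leaves of a typical tree can then be pulled into one unit ball without changing any measured distance. The center of that ball is far from every output.
3. A randomly planted set equals this set of leaves with probability exponentially small in the size of one tree. With enough trees, this happens too often.

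**Proof.** The notation here is independent of the parameters of CAP. Let $k=\lfloor1/(3f)\rfloor\ge1/(6f)$. Consider $k$ points at mutual distance $2L+3$, each repeated at least $fn$ times. All must be output, so $S\ge3k/4$. Set
$$b=\lceil128LPS/k\rceil\le130LPS/k,\qquad g=\lceil768a\rceil,\qquad \ell=gb^L.$$
We will show that the following cannot both hold:
$$\ell\le fn,\qquad 64\,\delta\,2^\ell\le k.\tag{5}$$
This suffices. It gives $\ell>\min\{fn,\log_2(k/(64\delta))\}\ge\lambda-9$, and hence $2\ell\ge\lambda$. Then $b\ge(\lambda/(2g))^{1/L}=\Omega((\lambda/a)^{1/L})$, which is the theorem. So assume (5).

*The metric.* Take $k$ rooted trees of height $L+1$, with leaves at height 0. Each root has $g$ children and every other internal node has $b$ children. Each tree thus has $\ell$ leaves. For leaves of one tree, let $\rho(x,y)$ be twice the height of their lowest common ancestor. This is a metric.

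Each tree also has a *center* $p$, which never appears in the stream, and a *hidden set* $B$ of leaves. With the convention $\rho(x,\emptyset)=2L+2$, define
$$d(x,p)=\rho(x,B)+1,\qquad d(x,y)=\min\{\rho(x,y),\ \rho(x,B)+\rho(y,B)+2\}.\tag{6}$$
For nonempty $B$, this is the shortest-path metric obtained by joining $p$ to $B$ with edges of length 1. For empty $B$, it is $\rho$ with $p$ at distance $2L+3$ from every leaf. All these distances are at most $2L+3$. Placing points of different trees at distance $2L+3$ therefore gives a metric.

Choose the hidden sets independently. With probability $15/16$ let $B=\emptyset$, and otherwise let $B$ be a uniformly random subset of the leaves.

*The stream.* There are $\ell$ rounds. Round $s$ presents the $s$-th leaf from the left of every tree, each repeated $\lceil2fn/\ell\rceil$ times. The total length is at most $k(2fn+\ell)\le n$. Extend the last round to reach length $n$ by repeating its last leaf.

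For $1\le i\le L$, divide the rounds into consecutive *$i$-windows* of $b^i$ rounds. An $i$-window contains the leaves under one height-$i$ node of each tree. Computation after a pass counts as part of its last window.

During a window, call a leaf *foreign* if it does not belong to that window. A foreign leaf can be queried only if it was stored when the window began. Therefore:

> **(F)** In each window of each pass, the expected number of distinct foreign leaves that are queried is at most $S$.

*Spoiled leaves.* Given an execution, mark leaves as *spoiled* by two rules.

- If $x$ is queried while foreign to the current $i$-window, spoil all leaves under its ancestor of height $i-1$.
- If $x$ is output, spoil all leaves under its ancestor of height $L$.

By (F), the expected number of spoiled leaves is at most
$$\sum_{i=1}^L PS\,\frac{\ell}{b^i}\,b^{i-1}+\frac af\,b^L=\ell\left(\frac{LPS}{b}+\frac{a}{fg}\right)\le\frac{k\ell}{64}.$$
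So in expectation at most $k/32$ trees have more than half their leaves spoiled.

Call a tree *exposed* if at least half its leaves are unspoiled and all answers about it agree with $B=\emptyset$. The expected number of unexposed trees is at most $k/32+k/16\le k/8$. By Markov's inequality,
$$\Pr[\text{at least }k/2\text{ trees are exposed}]\ge3/4.\tag{7}$$

*An exposed tree can hide an entity.* Let $U$ be the set of unspoiled leaves of an exposed tree. We claim that $B=U$ also agrees with every answer.

Consider queried leaves $x,y$ of this tree whose lowest common ancestor has height $j$. The answer was $2j$. If $j\le1$, formula (6) gives $2j$ for every $B$.

If $j\ge2$, the leaves belong to different $(j-1)$-windows. At the time of the query one of them, say $x$, was foreign to the current $(j-1)$-window. All leaves under its ancestor of height $j-2$ are spoiled, so $\rho(x,U)\ge2(j-1)$. Thus $\rho(x,U)+\rho(y,U)+2\ge2j$, and (6) again gives $2j$. This proves the claim.

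If $B=U$, the algorithm fails. The center $p$ is $(1,f)$-dense, because $|U|\lceil2fn/\ell\rceil\ge fn$. Every output $x$ in this tree has $\rho(x,U)=2L+2$ by the second spoiling rule. So all outputs, in this tree or elsewhere, are at distance $2L+3$ from $p$.

*The failure probability.* Condition on the algorithm's coins and on all answers it receives. This fixes the execution, the exposed trees and their sets $U$.

Each answer constrains the hidden set of at most one tree. The hidden sets consistent with the execution therefore form a product, and they remain independent under the conditioning. In an exposed tree, $U$ is consistent. Its conditional probability is thus at least its prior probability, $2^{-\ell}/16$. By (7),
$$\Pr[\text{failure}]\ge\tfrac34\left(1-\exp(-k2^{-\ell}/32)\right).$$
This is positive, which is a contradiction when $\delta=0$. When $0<\delta\le1/4$, (5) makes it at least $\frac34(1-e^{-2\delta})\ge\frac98\delta>\delta$, again a contradiction. $\square$

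### A.5 Proof of Theorem 2.4

Use the instances of Appendix A.4, which have at most $2n$ points including centers. Name their points by a uniformly random injection into $\{0,1\}^w$, independent of the hidden sets. Place every unused string at distance $2L+3$ from all other strings. Say that a point is *mentioned* when its name occurs in a query or in the output. Note that $w\ge16$, since $n\ge4$.

*A short state recalls few names.* Consider a fixed stretch of the execution that reads a set $V$ of points. Let $J$ count the distinct points outside $V$ that it mentions. Fix the coins, the underlying metric and the names of $V$. Start the stretch from any fixed state, and stop it after $Q$ strings.

Reveal the identity of each string as it is used. These identities determine all answers, and the remaining names stay uniform among the remaining strings. A new string thus names a point outside $V$ with conditional probability at most $2n/(2^w-2n-Q)$. For every integer $j\ge0$,
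$$\Pr[J\ge j]\le\left(\frac{2nQ}{2^w-2n-Q}\right)^j\le2^{-jw/2}.\tag{8}$$
Since $J$ is an integer, the final bound also holds for real $j\ge0$.

The actual starting state $s$ depends on the names, so we take a union bound over all states. For $y\ge0$,
$$\Pr[J\ge4|s|/w+y]\le\sum_{i\ge0}2^i\,2^{-2i-yw/2}=2\cdot2^{-yw/2}.\tag{9}$$
Integrating gives $\mathbb EJ\le4W/w+1$.

Apply (9) with $y=1/2$ to the output phase, where $V=\emptyset$, on the instance with $k$ far-apart points. There $J\ge k$ with probability at least $3/4$. So $|s|\ge kw/8$ with probability at least $1/2$, and $W\ge kw/16$. Consequently $S=20W/w$ satisfies $S\ge3k/4$ and $S\ge4W/w+1$. Taking the stretches to be windows proves (F) for this $S$.

*Centers are rarely mentioned.* Apply (8) to the whole execution, with $V$ the set of all leaves. Its initial state is fixed, so some center is mentioned with probability at most $2^{-w/2}\le1/32$.

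Now require also that the center of an exposed tree is never mentioned. The expected number of unexposed trees is at most $k/32+k/16+k/32=k/8$, so (7) still holds. Unused strings reveal nothing about hidden sets and are at distance $2L+3$ from every center. The rest of Appendix A.4 applies after conditioning on the names together with the coins. It gives the bound of Theorem 2.3 for $S=20W/w$. $\square$
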